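\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}

\title{Sharp Finite-Time Iterated-Logarithm Concentration\\ for Martingales in Two-Parameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of Balsubramani's finite-time law of the iterated logarithm survives when time is the partially ordered set $\NN^2$. For a martingale with differences bounded by $1$ in a commuting filtration, we show that with probability $1-\delta$,
$|M_{n,m}|\le\sqrt{nm}\,\big(\frac4\pi L+O(\sqrt L)\big)$ at all times, where $L=\log\log(en)+\log\log(em)+\log(e/\delta)$.
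We construct examples showing that $4/\pi$ cannot be lowered, for any $\delta\le\frac12$ and any horizon at which $L$ is large and both sides are large compared with $L$. The standard example, a product of two random walks, only gives the constant $1$.
For this class we also obtain the exact worst-case law of the iterated logarithm and the optimal rate $\pi/4$ in the Azuma--Hoeffding inequality. With $d$ parameters, the optimal rate is $(1+o(1))\,d/(2e)$ as $d\to\infty$.
\end{abstract}

\section{Introduction}

A martingale with bounded differences is concentrated at each fixed time \cite{H63,A67}. Asking for concentration at all times at once costs only an iterated logarithm. Balsubramani gave this principle a nonasymptotic form.

\begin{thm}[Finite-time law of the iterated logarithm \cite{B14}]\label{thm:source}
There is an absolute constant $C$ such that the following holds. If $(M_t)_{t\ge0}$ is a martingale with $M_0=0$ and $|M_t-M_{t-1}|\le1$, and $\delta\in(0,1)$, then with probability at least $1-\delta$,
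\[
|M_t|\le C\sqrt{t\,\big(\log\log(et)+\log(e/\delta)\big)}\qquad\text{for all }t\ge1 .
\]
\end{thm}

He also proved a matching anti-concentration bound for the simple random walk. The leading constant can be brought down to the value $\sqrt2$ dictated by the law of the iterated logarithm (LIL) \cite{RS70,B14,HRMS21}. So to first order, no martingale in this class does worse than a fair coin.

In \cite[Section 3.3]{B14}, the multiscale argument behind Theorem \ref{thm:source} is attributed to the total order of time. This paper asks how far the result can be pushed without that order, and answers the question for the plane.

Let $M_{n,m}=\sum_{i\le n,\,j\le m}\xi_{ij}$ be a martingale for the coordinatewise order on $\NN^2$. \emph{Throughout the paper, filtrations are assumed to commute.} This is the usual hypothesis of the theory \cite{CW75,K02}, and it is recalled in Section \ref{sec:general}. The simplest instructive example is $M_{n,m}=S_nS'_m$, where $S$ and $S'$ are independent simple random walks. The classical LIL gives almost surely
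\begin{equation}\label{eq:product}
|S_nS'_m|\le(2+o(1))\sqrt{nm\log\log n\,\log\log m}\le(1+o(1))\sqrt{nm}\,(\log\log n+\log\log m)
\end{equation}
as $n,m\to\infty$. One might expect this product to inherit the extremal role of the random walk. In fact neither bound in \eqref{eq:product} holds for general martingales with differences bounded by $1$.

To state the correct bound, define
\[
\psi(x)=\frac4\pi\,x+\sqrt{2x},\qquad
L_\delta(u,v)=\log\log(eu)+\log\log(ev)+\log\frac e\delta .
\]

\begin{thm}\label{thm:main}
Let $M$ be a two-parameter martingale with $|\xi_{ij}|\le1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n,m\ge1$ simultaneously,
\[
|M_{n,m}|\le\sqrt{nm}\;\psi(L+6\log L+14),\qquad\text{where }L=L_\delta(n,m).
\]
\end{thm}

The right side is $\sqrt{nm}\,(\frac4\pi L+O(\sqrt L))$. The additive tradeoff between time and confidence in Theorem \ref{thm:source} persists, but the square root is lost.

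\subsection{Optimality of Theorem \ref{thm:main}}

Our main result is that the constant $4/\pi$ is exact. This holds at finite horizons, whichever of the three terms of $L$ dominates.

\begin{thm}\label{thm:anti}
For every $\varepsilon\in(0,1)$ there is a $C$ with the following property. Let $\delta\in(0,\frac12]$ and $T_1,T_2\in\NN$, and put $L=L_\delta(T_1,T_2)$. Suppose that $L\ge C$ and $\min(T_1,T_2)\ge CL$. Then there is a two-parameter martingale with $\xi_{ij}\in\{-1,1\}$ such that, with probability at least $\delta$,
\[
\max_{n\le T_1,\ m\le T_2}\frac{M_{n,m}}{\sqrt{nm}}\ \ge\ \Big(\frac4\pi-\varepsilon\Big)L .
\]
\end{thm}

Some lower bound on the horizons is necessary. If $T_1\le L$, then Theorem \ref{thm:source} applied to each row bounds this maximum by $O(\sqrt{T_1L})$, with probability $1-\delta/2$.

The martingale in Theorem \ref{thm:anti} depends on $\varepsilon$, $\delta$ and the horizons. Asymptotically, a single martingale attains the constant, and does so at every ratio of the two iterated logarithms.

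\begin{thm}\label{thm:lil}
\begin{enumerate}
\item[(a)] Every two-parameter martingale with $|\xi_{ij}|\le1$ satisfies
\[
\limsup_{n,m\to\infty}\frac{|M_{n,m}|}{\sqrt{nm}\,(\log\log n+\log\log m)}\le\frac4\pi\qquad\text{a.s.}
\]
\item[(b)] There is a martingale with $\xi_{ij}\in\{-1,1\}$ such that for each $\theta\in[0,1]$, almost surely, this ratio tends to $4/\pi$ along a sequence on which $n,m\to\infty$ and $\log\log n/\log\log m\to\theta$.
\end{enumerate}
\end{thm}

Taking $\theta=1$, the largest possible value of $\limsup|M_{n,m}|/(\sqrt{nm}\log\log(nm))$ is $8/\pi$. Taking $\theta=0$, the first bound in \eqref{eq:product} can fail by an unbounded factor.

\subsection{Paper Outline}

Section \ref{sec:general} states the underlying fixed-time bounds and their extensions, and discusses earlier work. Section \ref{sec:upper} proves the concentration bounds by tracking how relative entropy is spread over the plane. Section \ref{sec:lower} constructs the examples, which switch predictably among many independent products of random walks. Section \ref{sec:misc} proves the remaining extensions.

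\section{Concentration Bounds for Multiparameter Martingales}\label{sec:general}

A $d$-parameter filtration is a family of $\sigma$-fields $(\cF_t)$, indexed by $t\in\{0,1,\dots\}^d$ and increasing in each coordinate. It \emph{commutes} if
\[
\E\big[\E[X\mid\cF_s]\mid\cF_t\big]=\E[X\mid\cF_{s\wedge t}]
\]
for all $s,t$ and all integrable $X$. Then $\cF_s$ and $\cF_t$ are conditionally independent given $\cF_{s\wedge t}$. Commutation holds, for example, if each $\cF_t$ is generated by a subfamily $G_t$ of a fixed independent family and $G_s\cap G_t=G_{s\wedge t}$.

A \emph{martingale}, also called an orthomartingale, is a process $M_t=\sum_{\mathbf 1\le s\le t}\xi_s$ in which $\xi_t$ is $\cF_t$-measurable and $\E[\xi_t\mid\cF_{t-e_k}]=0$ for $k=1,\dots,d$. Here $e_k$ is the $k$th unit vector and $\mathbf 1=(1,\dots,1)$. By commutation, this is equivalent to $\E[M_t\mid\cF_s]=M_s$ for $s\le t$. We write $|t|=t_1\cdots t_d$.

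\subsection{Hoeffding-Type Bounds and Their Sharpness}

We begin with the planar Azuma--Hoeffding inequality and its uniform version. Theorem \ref{thm:main} is the case $a_i=b_j=1$ of the latter.

\begin{thm}[Hoeffding bound in the plane]\label{thm:fixed}
Let $M$ be a two-parameter martingale with $|\xi_{ij}|\le a_ib_j$ for constants $a_i,b_j\ge0$. Let $s>0$ satisfy $s^2\ge\sum_{i\le n}a_i^2\sum_{j\le m}b_j^2$. Then for every $x\ge0$,
\[
P\big(M_{n,m}\ge s\,\psi(x)\big)\le e^{-x}.
\]
\end{thm}

\begin{thm}[Uniform Hoeffding bound in the plane]\label{thm:unif}
For $M$ as in Theorem \ref{thm:fixed}, put $U_n=\max(1,\sum_{i\le n}a_i^2)$ and $V_m=\max(1,\sum_{j\le m}b_j^2)$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n,m\ge1$,
\[
|M_{n,m}|\le\sqrt{U_nV_m}\;\psi(L+6\log L+14),\qquad\text{where }L=L_\delta(U_n,V_m).
\]
\end{thm}

Our construction works with any number of parameters. A \emph{profile} is a continuous function $p$ on $[0,1]$, positive on $[0,1)$, with $\int_0^1p^2=1$. Put
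\[
\Lambda_d(p)=\int_{u\ge0,\ u_1+\dots+u_d\le1}p(u_1)\cdots p(u_d)\,du .
\]

\begin{thm}[Fixed-time anti-concentration]\label{thm:gadget}
For every $d\ge2$, profile $p$ and $\varepsilon\in(0,1)$ there is a $C$ with the following property. If $x\ge C$ and $n\in\NN^d$ has $\min_kn_k\ge Cx$, then some $d$-parameter martingale with differences in $\{-1,1\}$ satisfies
\[
P\Big(M_n\ge(1-\varepsilon)\,\Lambda_d(p)\,(2x)^{d/2}\sqrt{|n|}\Big)\ge e^{-x}.
\]
\end{thm}

For $d=2$ we always take $p(u)=\sqrt2\cos(\pi u/2)$. Since $\int_0^{1-u}p=\frac2\pi p(u)$, we have $\Lambda_2(p)=2/\pi$, and the conclusion becomes
\begin{equation}\label{eq:gadget2}
P\Big(M_{n,m}\ge(1-\varepsilon)\,\frac4\pi\,x\sqrt{nm}\Big)\ge e^{-x}.
\end{equation}
This matches Theorem \ref{thm:fixed}. To summarize these bounds, define the optimal rate
\[
\gamma_d=\liminf_{y\to\infty}\ -y^{-2/d}\log\,\sup P\big(M_n\ge y\sqrt{|n|}\big),
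\]
where the supremum is over all $n\in\NN^d$ and all $d$-parameter martingales with $|\xi_t|\le1$. Classically $\gamma_1=\frac12$. Products of $d$ independent random walks have rate $d/2$.

\begin{cor}\label{cor:rates}
We have $\gamma_2=\pi/4$. For every $d\ge2$,
\[
\frac d{2e}\le\gamma_d\le(e^2d)^{1/d}\,\frac d{2e}.
\]
\end{cor}

The inequality $\gamma_d\ge d/(2e)$ follows from a known moment bound. What is new is that it is asymptotically attained.

Finally, bounds on the differences that do not factorize lead to an inequality of Hanson--Wright type \cite{HW71}. Below, $\|c\|_F$ and $\|c\|_\op$ are the Frobenius and operator norms.

\begin{thm}[Hanson--Wright bound]\label{thm:hw}
Let $c$ be a nonzero $n\times m$ matrix of nonnegative constants, and let $M$ be a two-parameter martingale with $|\xi_{ij}|\le c_{ij}$. Then for every $x\ge0$,
\[
P\big(M_{n,m}\ge\sqrt{2x}\,\|c\|_F+2x\,\|c\|_\op\big)\le e^{-x}.
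\]
Neither constant can be decreased, even if the other is increased.
\end{thm}

\subsection{Discussion}

\begin{rem}[Variance does not help]
The examples of Theorems \ref{thm:anti}, \ref{thm:lil} and \ref{thm:gadget} have $\xi_t^2=1$ identically. Their quadratic variation and cumulative conditional variance both equal $|t|$. The lower bounds therefore also constrain any planar version of the uniform Bernstein bound of \cite{B14}.
\end{rem}

\begin{rem}[What remains open]
We do not determine $\gamma_d$ for fixed $d\ge3$. We also do not claim that the lower-order term $O(\sqrt L)$ in Theorem \ref{thm:main} is optimal.
\end{rem}

The \emph{order} of the fixed-time tail is well known. Pipher \cite{P86} proved exponential integrability for double dyadic martingales with bounded square function, and Li, Pipher and Wu \cite{LPW26} recently extended this line of work. Giraudo \cite{G21} obtained tails of the form $\exp(-c\,y^{2/d})$ for bounded orthomartingale differences. Products of random walks are the standard witnesses that such orders cannot be improved \cite{EG14,G21}.

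Iterating Rio's moment inequality \cite{R09}, as recorded in \cite{G23}, gives a fixed-time bound with coefficient $e$ in place of $4/\pi$. The product example gives the lower bound $1$. We know of no earlier determination of the optimal coefficient, and no earlier example that beats the product.

For fields of independent signs, Wichura's LIL \cite{W73} has the smaller order $\sqrt{nm\log\log(nm)}$. For strictly stationary orthomartingale differences, Giraudo \cite{G20} proved a bounded LIL with the normalization $\sqrt{nm\log\log n\log\log m}$. Theorem \ref{thm:lil}(b) with $\theta=0$ shows that stationarity cannot be dropped there, even for $\pm1$ differences.

\section{Proof of Theorem \ref{thm:main} and the Concentration Bounds}\label{sec:upper}

We use Pinsker's inequality in conditional form. If $Y\ge0$ is bounded and $\E[Y\mid\mathcal G]=1$, then
\begin{equation}\label{eq:pinsker}
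\E\big[\,|Y-1|\mid\mathcal G\big]^2\le2\,\E[Y\log Y\mid\mathcal G].
\end{equation}
As in the unconditional case, this follows from $3(y-1)^2\le(4+2y)(y\log y-y+1)$ and the Cauchy--Schwarz inequality.

\subsection{A Fixed-Time Bound}

Fix $n,m$. Let $Z$ be a probability density with respect to $P$, bounded above and away from zero, and let $K=\E[Z\log Z]$. For $0\le i\le n$ and $0\le j\le m$ define
\[
Z_{ij}=\E[Z\mid\cF_{ij}],\qquad H_{ij}=\E[Z_{ij}\log Z_{ij}],\qquad
\mu_{ij}=H_{ij}-H_{i-1,j}-H_{i,j-1}+H_{i-1,j-1},
\]
with $H=0$ when an index equals $-1$. By Jensen's inequality, $\mu_{ij}\ge0$ when $i=0$ or $j=0$, and
\begin{equation}\label{eq:mass}
\sum_{i=0}^n\sum_{j=0}^m\mu_{ij}=H_{nm}\le K .
\end{equation}
For $i,j\ge1$, the entropy spent earlier in the same row and in the same column is
\begin{equation}\label{eq:AB}
A_{ij}=\sum_{l=0}^{j-1}\mu_{il},\qquad B_{ij}=\sum_{k=0}^{i-1}\mu_{kj}.
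\end{equation}
These sums telescope to $A_{ij}=H_{i,j-1}-H_{i-1,j-1}$ and $B_{ij}=H_{i-1,j}-H_{i-1,j-1}$.

The first lemma bounds the drift that the change of measure can give to one difference.

\begin{lem}\label{lem:cell}
Let $i,j\ge1$ and suppose $|\xi_{ij}|\le c_{ij}$. Then $\mu_{ij}\ge0$ and
\[
\E[Z\xi_{ij}]\le c_{ij}\Big(\sqrt{2\mu_{ij}}+2\sqrt{A_{ij}B_{ij}}\Big).
\]
\end{lem}

\begin{proof}
Write $\mathcal G=\cF_{i-1,j-1}$ and
\[
Z_0=Z_{i-1,j-1},\quad Z_1=Z_{i,j-1},\quad Z_2=Z_{i-1,j},\quad Z_3=Z_{ij},\quad \widehat Z=Z_1Z_2/Z_0 .
\]
By commutation, $Z_1$ and $Z_2$ are conditionally independent given $\mathcal G$. Hence $\E[\widehat Z\mid\mathcal G]=Z_0$, and $\widehat Z$ is a probability density. Since $\E[Z_3\log Z_r]=\E[Z_r\log Z_r]$ for $r=0,1,2$,
\[
\E\big[Z_3\log(Z_3/\widehat Z)\big]=\mu_{ij}.
\]
Thus $\mu_{ij}$ is a relative entropy. It is nonnegative, and Pinsker's inequality gives $\E|Z_3-\widehat Z|\le\sqrt{2\mu_{ij}}$. Consequently
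\[
\E[Z\xi_{ij}]=\E[Z_3\xi_{ij}]\le c_{ij}\sqrt{2\mu_{ij}}+\E[\widehat Z\xi_{ij}].
\]

Now expand
\[
\widehat Z=Z_1+Z_2-Z_0+Z_0\Big(\frac{Z_1}{Z_0}-1\Big)\Big(\frac{Z_2}{Z_0}-1\Big).
\]
The first three terms are orthogonal to $\xi_{ij}$ by the martingale property. Put $D_r=\E[\,|Z_r/Z_0-1|\mid\mathcal G]$ for $r=1,2$. Conditional independence and the Cauchy--Schwarz inequality give
\[
\E[\widehat Z\xi_{ij}]\le c_{ij}\,\E[Z_0D_1D_2]\le c_{ij}\sqrt{\E[Z_0D_1^2]\;\E[Z_0D_2^2]}.
\]
By \eqref{eq:pinsker}, $\E[Z_0D_1^2]\le2\,\E[Z_1\log(Z_1/Z_0)]=2A_{ij}$. Likewise $\E[Z_0D_2^2]\le2B_{ij}$.
\end{proof}

The constant $4/\pi$ comes from the following deterministic inequality.

\begin{lem}\label{lem:hook}
Let $(\mu_{ij})_{0\le i\le n,\,0\le j\le m}$ be any nonnegative array, and define $A,B$ by \eqref{eq:AB}. For all nonnegative vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$,
\[
2\sum_{i,j\ge1}a_ib_j\sqrt{A_{ij}B_{ij}}\le\frac4\pi\,\|a\|_2\|b\|_2\sum_{k,l\ge0}\mu_{kl}.
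\]
\end{lem}

\begin{proof}
We may assume $\|a\|_2=\|b\|_2=1$. Since $\frac4\pi\int_0^{\pi/2}\sin^2=1$, there are angles $0=\alpha_0\le\dots\le\alpha_n=\pi/2$ with
\[
a_i^2=\frac4\pi\int_{\alpha_{i-1}}^{\alpha_i}\sin^2\alpha\,d\alpha\le\frac4\pi\sin\alpha_i\,(\cos\alpha_{i-1}-\cos\alpha_i).
\]
Choose $0=\beta_0\le\dots\le\beta_m=\pi/2$ in the same way for $b$. Set
\[
u_{ij}=\sin\alpha_i\,(\cos\beta_{j-1}-\cos\beta_j),\qquad
v_{ij}=\sin\beta_j\,(\cos\alpha_{i-1}-\cos\alpha_i).
\]
Then $a_ib_j\le\frac4\pi\sqrt{u_{ij}v_{ij}}$, and so
\[
2a_ib_j\sqrt{A_{ij}B_{ij}}\le\frac4\pi\,(u_{ij}A_{ij}+v_{ij}B_{ij}).
\]
In $\sum_{i,j\ge1}(u_{ij}A_{ij}+v_{ij}B_{ij})$, the coefficient of $\mu_{kl}$ is
\begin{equation}\label{eq:sine}
\sum_{j>l}u_{kj}+\sum_{i>k}v_{il}
=\sin\alpha_k\cos\beta_l+\cos\alpha_k\sin\beta_l=\sin(\alpha_k+\beta_l)\le1 .
\end{equation}
This includes the cases $k=0$ and $l=0$, where $u_{0j}=v_{i0}=0$.
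\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Sum Lemma \ref{lem:cell} with $c_{ij}=a_ib_j$. Bound the first terms by the Cauchy--Schwarz inequality and the second terms by Lemma \ref{lem:hook}. With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:transport}
\E[ZM_{n,m}]\le s\sqrt{2K}+s\,\frac4\pi K=s\,\psi(K).
\end{equation}
Let $E=\{M_{n,m}\ge s\psi(x)\}$, and suppose $P(E)>0$. Apply \eqref{eq:transport} to $Z=(1_E+\eta)/(P(E)+\eta)$ and let $\eta\downarrow0$. We obtain
\[
s\,\psi(x)\le\E[M_{n,m}\mid E]\le s\,\psi\big(\log(1/P(E))\big).
\]
Since $\psi$ is strictly increasing, $P(E)\le e^{-x}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}

First passage times have no direct analogue in the plane, so we use Cairoli's inequality \cite{C70} in place of optional stopping. It states that
\[
\E\Big[\max_{i\le n,\,j\le m}\E[X\mid\cF_{ij}]^2\Big]\le16\,\E[X^2].
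\]
This is Doob's inequality applied twice, since $\E[X\mid\cF_{ij}]=\E[\E[X\mid\cF_{nj}]\mid\cF_{im}]$.

\begin{lem}\label{lem:max}
In the setting of Theorem \ref{thm:fixed}, for every $x>0$,
\[
P\Big(\max_{i\le n,\,j\le m}|M_{i,j}|\ge s\,\psi(x)\Big)\le120\,e^{-x}.
\]
\end{lem}

\begin{proof}
By Theorem \ref{thm:fixed}, $Y=M_{n,m}/s$ is stochastically dominated by $\psi(\zeta)$, where $\zeta$ is a standard exponential variable. The function
\[
\varphi(y)=\Big(2+\frac{y-\psi(x)}{\psi'(x)}\Big)_+
\]
is convex and nondecreasing. Concavity of $\psi$ gives $\varphi(\psi(\zeta))\le(2+\zeta-x)_+$, so $\E[\varphi(Y)^2]\le2e^{2-x}$.

By Jensen's inequality, $\E[\varphi(Y)\mid\cF_{ij}]\ge\varphi(M_{i,j}/s)$. The right side is at least $2$ when $M_{i,j}\ge s\psi(x)$. By the inequalities of Markov and Cairoli, this happens for some $(i,j)$ with probability at most $\frac{16}{4}\cdot2e^{2-x}\le60e^{-x}$. The same bound applies to $-M$.
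\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
For $k,l\ge1$ define
\[
L_{kl}=\log(ekl/\delta),\qquad x_{kl}=L_{kl}+6\log L_{kl}+12,\qquad J_{kl}=\lceil2x_{kl}\rceil\le27L_{kl}.
\]
Fix $k,l$, and abbreviate $x=x_{kl}$ and $J=J_{kl}$. Cut $[e^{k-1},e^k)\times[e^{l-1},e^l)$ into $J^2$ cells of the form $[u,e^{1/J}u)\times[v,e^{1/J}v)$.

For each cell, apply Lemma \ref{lem:max} with $s=e^{1/J}\sqrt{uv}$, passing to a monotone limit if the cell contains $(U_n,V_m)$ for infinitely many $(n,m)$. Outside an event of probability $120e^{-x}$, every $(n,m)$ with $(U_n,V_m)$ in the cell satisfies
\[
\frac{|M_{n,m}|}{\sqrt{U_nV_m}}\le e^{1/J}\psi(x)\le\psi(e^{2/J}x)\le\psi(e^{1/x}x)\le\psi(x+2).
\]
For these $(n,m)$ we have $L_{kl}\le L_\delta(U_n,V_m)$, so this implies the claimed bound.

It remains to add the failure probabilities. Note that $L_{kl}^2\ge(1+\log k)(1+\log l)$ and $\sum_{k\ge1}k^{-1}(1+\log k)^{-2}\le2$. Hence
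\[
\sum_{k,l}120\,J_{kl}^2\,e^{-x_{kl}}
\le\frac{120\cdot27^2}{e^{13}}\,\delta\sum_{k,l}\frac1{kl\,L_{kl}^4}
\le\frac{120\cdot27^2\cdot4}{e^{13}}\,\delta<\delta.\qedhere
\]
\end{proof}

\subsection{Proof Discussion}

Deriving concentration from Pinsker's inequality and the chain rule for entropy is Marton's method \cite{M86}; see also \cite[Chapter 8]{BLM13}. The inequality $\mu_{ij}\ge0$ is the familiar supermodularity of relative entropy with respect to a product measure. The weights in Lemma \ref{lem:hook} are chosen as in the Schur test for the Volterra operator, whose norm is $2/\pi$. The division into geometric epochs is standard in proofs of the LIL.

Lemma \ref{lem:cell} shows where the total order matters. With one parameter only its first term appears, and entropy spent at a given time produces drift only at that time. With two parameters, entropy spent at $(k,l)$ is used again along the rest of row $k$ and the rest of column $l$.

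Equality in \eqref{eq:sine} asks for all the entropy to lie on the decreasing curve $\alpha+\beta=\pi/2$. This suggests looking for a rare event that is undetectable before that curve and fully identified after it. The next section constructs one.

\section{Proof of Theorems \ref{thm:anti} and \ref{thm:lil} (Anti-Concentration)}\label{sec:lower}

\subsection{Preliminaries and Proof Overview}\label{sec:switch}

Take independent uniform signs $\sigma_i^{k,w}$, indexed by an axis $k\le d$, a position $i\ge1$, and a \emph{label} $w$ in a countable set. Let $\cF_t$ be generated by all $\sigma_i^{k,w}$ with $i\le t_k$. This filtration commutes.

Suppose that for each $t\ge\mathbf 1$ we choose an $\cF_{t-\mathbf 1}$-measurable label $W(t)$, and set
\[
\xi_t=\prod_{k=1}^d\sigma_{t_k}^{k,W(t)}\in\{-1,1\}.
\]
Given $\cF_{t-e_k}$, the label and all factors except the $k$th are known, and the $k$th factor is a fair sign. So these are martingale differences. We call the result a \emph{switching martingale}. For $d=1$ it is always a simple random walk.

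Switching martingales can be glued. Given disjoint rectangles in $\NN^2$, run a translated switching rule on each, with its own set of labels, and use one further label everywhere else. This gives a switching martingale whose sums over the rectangles are independent.

We also need the following classical estimate. The upper bound is Hoeffding's inequality, and the lower bound is Kolmogorov's \cite[Lemma 8.1]{LT91}.

\begin{lem}\label{lem:binomial}
For every $\eta>0$ there is a $C$ such that, if $\kappa\ge C$ and $b\ge C\kappa$, a sum $S_b$ of $b$ independent uniform signs satisfies
\[
e^{-(1+\eta)\kappa}\le P\big(S_b\ge\sqrt{2\kappa b}\big)\le e^{-\kappa}.
\]
\end{lem}

The idea of the construction comes from Shannon's random coding argument \cite{S48}. For $d=2$, use about $e^x$ labels, each of which indexes a pair of random walks. Requiring both walks of a label to follow a prescribed upward trend has probability about $e^{-2x}$. So with probability about $e^{-x}$, some label does so.

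At first this label is hidden among others that started equally well. It becomes identifiable once half of the total evidence, pooled from the two axes, has been seen. From then on the martingale switches to it.

\subsection{Proof of Theorem \ref{thm:gadget}}

\emph{Parameters.} Choose an integer $R>d$ and a number $\eta\in(0,\frac12)$ such that
\begin{equation}\label{eq:choice}
\Big(\frac{1-\eta}{1+2d\eta}\Big)^{d/2}\int_{u\ge0,\ \sum u_k\le1-d/R}\ \prod_kp(u_k)\,du\ \ge\ (1-\varepsilon)\Lambda_d(p).
\end{equation}
The constant $C$ will be large in terms of $d,p,R,\eta$. Set
\[
f_r=\int_{(r-1)/R}^{r/R}p^2\quad(1\le r\le R),\qquad
\kappa=\frac{x}{(1+2d\eta)R},\qquad
N=\Big\lceil\frac{e^{(d-1)R\kappa}}{2R^d}\Big\rceil .
\]
The $f_r$ are positive and sum to $1$. We use the labels $0,1,\dots,N$.

\emph{Blocks.} On axis $k$, partition $\{1,\dots,n_k\}$ into intervals $I_{k,R},I_{k,R-1},\dots,I_{k,1}$, listed from left to right, with $|I_{k,r}|\ge(1-\eta)f_rn_k$. This is possible for large $C$. Say that label $w$ \emph{passes} the block $I_{k,r}$ if
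\[
\sum_{i\in I_{k,r}}\sigma_i^{k,w}\ge\sqrt{2\kappa|I_{k,r}|}.
\]
These events are independent over all $(w,k,r)$. For large $C$, Lemma \ref{lem:binomial} shows that each has probability in $[e^{-(1+\eta)\kappa},e^{-\kappa}]$.

\emph{The switching rule.} The blocks divide $\{t:\mathbf 1\le t\le n\}$ into $R^d$ boxes $\prod_kI_{k,r_k}$. The \emph{past} of such a box consists of the blocks $I_{k,r}$ with $k\le d$ and $r>r_k$. Call the box \emph{active} if $\sum_kr_k\le R$. The past of an active box contains at least $(d-1)R$ blocks.

On an active box, let $W(t)$ be the least label in $\{1,\dots,N\}$ that passes every block in the past of the box. If there is no such label, or if $t$ is not in an active box, let $W(t)=0$. A past block on axis $k$ lies within $\{1,\dots,t_k-1\}$, so $W(t)$ is $\cF_{t-\mathbf 1}$-measurable.

\emph{The rare event.} For $1\le w\le N$, let $E_w$ be the event that $w$ passes all $dR$ blocks, while no other label in $\{1,\dots,N\}$ passes the entire past of any active box. These events are disjoint, since at least one box is active. By independence and a union bound,
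\[
P(E_w)\ge e^{-(1+\eta)dR\kappa}\Big(1-(N-1)R^de^{-(d-1)R\kappa}\Big)\ge\frac12\,e^{-(1+\eta)dR\kappa}.
\]

The sum of $\xi_t$ over the inactive boxes depends only on label $0$. It is symmetric, as one sees by negating all $\sigma_i^{1,0}$. Let $E$ be the event that this sum is nonnegative and some $E_w$ occurs. Then
\[
P(E)\ge\frac N4\,e^{-(1+\eta)dR\kappa}\ge\frac{e^{-(1+d\eta)R\kappa}}{8R^d}=\frac{e^{d\eta R\kappa}}{8R^d}\,e^{-x}\ge e^{-x}
\]
for large $C$.

\emph{The size of $M_n$.} On $E_w$, every active box uses label $w$, so its sum factorizes into $d$ block sums that all pass. Therefore, on $E$,
\[
M_n\ge\sum_{\text{active}}\prod_k\sqrt{2\kappa|I_{k,r_k}|}
\ge\big(2R\kappa(1-\eta)\big)^{d/2}\sqrt{|n|}\sum_{\text{active}}\prod_k\sqrt{f_{r_k}/R}.
\]
By the Cauchy--Schwarz inequality, $\sqrt{f_r/R}\ge\int_{(r-1)/R}^{r/R}p$. Also, if all $u_k>0$ and $\sum_ku_k\le1-d/R$, then $r_k=\lceil Ru_k\rceil$ defines an active box. So the last sum is at least the integral in \eqref{eq:choice}. Substituting the value of $\kappa$ gives
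\[
M_n\ge(1-\varepsilon)\Lambda_d(p)(2x)^{d/2}\sqrt{|n|}\qquad\text{on }E,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:anti}}

Choose $\eta\in(0,1)$ and an integer $\rho\ge2$ such that
\begin{equation}\label{eq:rho}
\frac4\pi(1-\eta)^2\Big(1-\frac1\rho\Big)-\frac6{\sqrt\rho}\ge\frac4\pi-\varepsilon .
\end{equation}
Let $C_0$ be the constant of Theorem \ref{thm:gadget} for which \eqref{eq:gadget2} holds with $\eta$ in place of $\varepsilon$. The constant $C$ will be large in terms of $C_0,\eta,\rho$. Put
\[
x=(1-\eta)L,\qquad n_0=\lceil C_0L\rceil,\qquad n_k=n_0\rho^k,\qquad g_i=\lfloor\log_\rho(T_i/n_0)\rfloor\quad(i=1,2).
\]
For large $C$ we have $x\ge C_0$ and $g_i\ge1$.

The rectangles $(n_{k-1},n_k]\times(n_{l-1},n_l]$ with $1\le k\le g_1$ and $1\le l\le g_2$ are disjoint. They lie within the horizon and have sides at least $C_0x$. Glue copies of the martingale in \eqref{eq:gadget2} onto them. Each rectangle then \emph{succeeds}, independently and with probability at least $e^{-x}$, in the sense that
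\begin{equation}\label{eq:success}
M_{n_k,n_l}-M_{n_{k-1},n_l}-M_{n_k,n_{l-1}}+M_{n_{k-1},n_{l-1}}
\ge\frac4\pi(1-\eta)^2\Big(1-\frac1\rho\Big)L\sqrt{n_kn_l}.
\end{equation}

Since $T_i<n_0\rho^{g_i+1}$, we have $\log(eT_i)\le g_i\log(en_0\rho^2)$. The definition of $L$ then gives
\[
g_1g_2\,e^{-x}\ge\frac{\delta\,e^{\eta L}}{e\log^2(en_0\rho^2)}\ge4\delta
\]
for large $C$. So some rectangle succeeds with probability at least $1-e^{-4\delta}$, which is at least $3\delta/2$ because $\delta\le\frac12$.

Next apply Theorem \ref{thm:main} with $\delta/2$. For large $C$, with probability at least $1-\delta/2$ we have $|M_{n,m}|\le2L\sqrt{nm}$ for all $n\le T_1$ and $m\le T_2$. On this event, the last three terms on the left of \eqref{eq:success} have total absolute value at most $6\rho^{-1/2}L\sqrt{n_kn_l}$.

Both events occur with probability at least $\delta$. In that case \eqref{eq:rho} and \eqref{eq:success} give $M_{n_k,n_l}\ge(\frac4\pi-\varepsilon)L\sqrt{n_kn_l}$ for some $k\le g_1$ and $l\le g_2$. \qed

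\subsection{Proof of Theorem \ref{thm:lil}}

By Theorem \ref{thm:main}, the inequality in (a) holds with probability at least $1-\delta$ for every $\delta>0$. This proves (a).

For (b), put $n_k=k!$. For $2\le k\le l\le2^{k+1}$, let
\[
Q_{kl}=(n_{k-1},n_k]\times(n_{l-1},n_l],\qquad x_{kl}=\log(kl).
\]
As $k\to\infty$, uniformly in these $l$, we have $x_{kl}\to\infty$ and $(n_k-n_{k-1})/x_{kl}\to\infty$. Hence there are $\varepsilon_k\to0$ such that, for all large $k$, Theorem \ref{thm:gadget} applies to $Q_{kl}$ with parameters $\varepsilon_k$ and $x_{kl}$. Glue these martingales. The events
\[
E_{kl}=\Big\{\sum_{(i,j)\in Q_{kl}}\xi_{ij}\ge(1-\varepsilon_k)\frac4\pi\,x_{kl}\sqrt{|Q_{kl}|}\Big\}
\]
are independent, and $P(E_{kl})\ge1/(kl)$.

Given $\theta$, put $y_k=\lceil k^{1/\theta}\rceil$ if $\theta>0$, and $y_k=2^k$ if $\theta=0$. For large $k$, all pairs with $y_k<l\le2y_k$ are among those above, and
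\[
\sum_k\ \sum_{y_k<l\le2y_k}\frac1{kl}\ge\sum_k\frac1{2k}=\infty .
\]
By the second Borel--Cantelli lemma, almost surely $E_{kl}$ occurs along a sequence of such pairs with $k\to\infty$.

Since $\log\log n_k\sim\log k$, along this sequence
\[
x_{kl}\sim\log\log n_k+\log\log n_l,\qquad |Q_{kl}|\sim n_kn_l,\qquad \frac{\log\log n_k}{\log\log n_l}\to\theta .
\]
By (a), the values of $M$ at the three corners of $Q_{kl}$ other than $(n_k,n_l)$ are almost surely $O(k^{-1/2}x_{kl}\sqrt{n_kn_l})$. Therefore $M_{n_k,n_l}\ge(\frac4\pi-o(1))\,x_{kl}\sqrt{n_kn_l}$. Part (a) supplies the matching upper bound. \qed

\section{Miscellaneous Results and Extensions}\label{sec:misc}

\subsection{Proof of Theorem \ref{thm:hw}}

Use the notation of Section \ref{sec:upper}. Let $\bar A_i=\sum_l\mu_{il}$ and $\bar B_j=\sum_k\mu_{kj}$. Then $A_{ij}\le\bar A_i$ and $B_{ij}\le\bar B_j$, and each of $\sum_i\bar A_i$ and $\sum_j\bar B_j$ is at most $K$. Lemma \ref{lem:cell} gives
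\[
\E[ZM_{n,m}]\le\sum_{i,j}c_{ij}\Big(\sqrt{2\mu_{ij}}+2\sqrt{\bar A_i\bar B_j}\Big)\le\sqrt{2K}\,\|c\|_F+2K\|c\|_\op .
\]
The tail bound follows from this exactly as it did from \eqref{eq:transport}.

For optimality, let $z_1,\dots,z_n$ be independent uniform signs. First take $\cF_{ij}=\sigma(z_k:k\le\min(i,j))$, $\xi_{ii}=z_i$, and all other differences zero. Then $\|c\|_F=\sqrt n$ and $\|c\|_\op=1$. Letting $n\to\infty$ and then $x\to\infty$, the central limit theorem shows that the constant $\sqrt2$ cannot be decreased.

For the second constant, let $n=Rb$ with $R\ge2$. Split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_R$ of length $b$, and put $Y_r=\sum_{k\in I_r}z_k$. Take the commuting filtration $\cF_{ij}=\sigma(z_k:n+1-i\le k\le j)$. Set $c_{ij}=1$ if $n+1-i\in I_r$ and $j\in I_{r+1}$ for some $r<R$, and $c_{ij}=0$ otherwise. Then $\xi_{ij}=c_{ij}z_{n+1-i}z_j$ are martingale differences, and
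\[
M_{n,n}=\sum_{r<R}Y_rY_{r+1},\qquad\|c\|_\op=b,\qquad\|c\|_F=b\sqrt{R-1}.
\]
Fix $\eta>0$ and put $\kappa=x/((1+2\eta)R)$. Suppose $x$ and $b/x$ are large. By Lemma \ref{lem:binomial}, with probability greater than $e^{-x}$ every $Y_r$ is at least $\sqrt{2\kappa b}$. In that case
\[
M_{n,n}\ge\frac{1-1/R}{1+2\eta}\cdot2x\,\|c\|_\op .
\]
For fixed $R$, the term $\sqrt x\,\|c\|_F$ is negligible compared with $x\|c\|_\op$ as $x\to\infty$. Since $R$ and $\eta$ are arbitrary, the constant $2$ cannot be decreased. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

Theorem \ref{thm:fixed} gives $\gamma_2\ge\pi/4$, and \eqref{eq:gadget2} gives $\gamma_2\le\pi/4$.

For the lower bound on $\gamma_d$ we repeat the known moment argument \cite{G23}. Rio's inequality \cite[Theorem 2.1]{R09} states that one-parameter martingale differences $X_i$ satisfy
\[
\Big\|\sum_iX_i\Big\|_q^2\le(q-1)\sum_i\|X_i\|_q^2\qquad\text{for }q\ge2 .
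\]
Applying it along each axis in turn gives $\|M_n\|_q\le q^{d/2}\sqrt{|n|}$ when $|\xi_t|\le1$. For $x\ge d$, Markov's inequality with $q=2x/d$ yields
\[
P\Big(M_n\ge(2ex/d)^{d/2}\sqrt{|n|}\Big)\le e^{-x}.
\]
Hence $\gamma_d\ge d/(2e)$.

For the upper bound, take the profile $p(u)=\sqrt{d/(1-e^{-d})}\;e^{-du/2}$. On the simplex, $\prod_kp(u_k)>(d/e)^{d/2}$. The simplex has volume $1/d!$, and $d!\le e\sqrt d\,(d/e)^d$. Therefore
\[
\Lambda_d(p)>\frac{(e/d)^{d/2}}{e\sqrt d}.
\]
Apply Theorem \ref{thm:gadget} with small enough $\varepsilon$. For every large $x$, some martingale with differences in $\{-1,1\}$ and some $n$ satisfy
\[
P\Big(M_n\ge\frac{(2ex/d)^{d/2}}{e\sqrt d}\sqrt{|n|}\Big)\ge e^{-x}.
\]
Writing the threshold as $y\sqrt{|n|}$ gives $x=(e^2d)^{1/d}\frac d{2e}\,y^{2/d}$, which proves the claim. \qed

\begin{thebibliography}{99}
\bibitem{A67} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19 (1967), 357--367.
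\bibitem{B14} A. Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639.
\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{C70} R. Cairoli. Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es IV}, Lecture Notes in Math. 124 (1970), 1--27.
\bibitem{CW75} R. Cairoli and J. B. Walsh. Stochastic integrals in the plane. \emph{Acta Math.} 134 (1975), 111--183.
\bibitem{EG14} M. El Machkouri and D. Giraudo. Orthomartingale-coboundary decomposition for stationary random fields. arXiv:1410.3062.
\bibitem{G20} D. Giraudo. Bound on the maximal function associated to the bounded law of the iterated logarithms via orthomartingale approximation. arXiv:2003.08292.
\bibitem{G21} D. Giraudo. An exponential inequality for orthomartingale differences random fields and some applications. arXiv:2106.13128.
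\bibitem{G23} D. Giraudo. Deviation inequality for Banach-valued orthomartingales. arXiv:2212.14583.
\bibitem{HW71} D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. \emph{Ann. Math. Statist.} 42 (1971), 1079--1083.
\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{HRMS21} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49 (2021), 1055--1080.
\bibitem{K02} D. Khoshnevisan. \emph{Multiparameter Processes}. Springer, 2002.
\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LPW26} J. Li, J. Pipher and L. Wu. Chernoff--Hoeffding inequalities, almost orthogonality and bounded multi-parameter square functions. arXiv:2611.39239.
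\bibitem{M86} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.
\bibitem{P86} J. Pipher. Bounded double square functions. \emph{Ann. Inst. Fourier} 36 (1986), 69--82.
\bibitem{R09} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22 (2009), 146--163.
\bibitem{RS70} H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41 (1970), 1410--1429.
\bibitem{S48} C. E. Shannon. A mathematical theory of communication. \emph{Bell System Tech. J.} 27 (1948), 379--423, 623--656.
\bibitem{W73} M. J. Wichura. Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments. \emph{Ann. Probab.} 1 (1973), 272--296.
\end{thebibliography}

\end{document}
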